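# On necessary and sufficient conditions for a structurally stable Lipschitz optimal feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an optimal control problem with nonlinear ODE dynamics, a free endpoint and an arbitrary closed convex control set, near an extremal whose control is continuous. We prove that, in spaces of continuous functions, metric regularity of the optimality system implies strong metric regularity. The analogous statement for finite-dimensional variational inequalities is false. We then determine exactly when a Lipschitz continuous locally optimal feedback exists and persists under all perturbations of the data that are $C^2$-small in the state and the control, uniformly in time. The criterion consists of a Legendre condition and a coercivity condition, each containing a curvature term of the control set. It has an equivalent form in terms of Riccati equations, and it holds if and only if the extremal is locally optimal and metrically regular in the above sense. Persistence of a merely continuous optimal feedback already implies the criterion.

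**Key Words:** optimal control, optimal feedback control, metric regularity, strong regularity, Riccati equation

**MSC 2020:** 49N35, 49K40, 49J53, 49N60

## 1 Introduction

This paper concerns a Bolza problem on a fixed interval $[0,T]$, with controls taking values in a closed convex set $U\subset\mathbb R^m$ and with data twice differentiable in the state and the control. Dontchev, Krastanov and Veliov [6] proved that such a problem has a Lipschitz continuous locally optimal feedback if the second variation is coercive and the optimal control is an isolated solution of the Hamiltonian variational inequality. Their proof goes through strong metric regularity of the optimality system. Their coercivity condition is far from necessary, since it takes no account of which constraints are active or of how $U$ is curved. Here we find the exact conditions, with no structural assumption on $U$. The reference control is assumed continuous, as it must be if a continuous feedback generates it.

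The first result, Theorem 4.1, states that in spaces of continuous functions the optimality system is metrically regular if and only if it is strongly metrically regular. Thus Lipschitz estimates for possibly nonunique solutions force local uniqueness. Neither optimality nor a second-order condition is assumed. Both properties are characterized by a pointwise condition together with a Jacobi condition for a linear differential inclusion.

In finite dimensions this equivalence is due to Dontchev and Rockafellar [8] for polyhedral sets, and it has recently been extended to $C^2$-cone reducible sets [15]. For general convex sets it fails (Example 4.2). We use continuous time in two ways. Metric regularity in a space of paths allows one to lift contractions of loops, which excludes branching. Rapid switching convexifies the set of limiting derivatives, an effect known for pointwise constraints in Lebesgue spaces [16].

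The second result, Theorem 5.2, characterizes the extremals that are both locally optimal and metrically regular. For control constraints given by finitely many smooth inequalities, Lipschitz stability was characterized by Dontchev and Malanowski [7]. Mordukhovich and Nghia [17] gave coderivative criteria in Hilbert spaces, with applications to polyhedric constraints. Our curvature term comes from the finite-dimensional theory of tilt stability [10, 18], in particular from the limiting subspaces of Gfrerer and Outrata [12]. Riccati conditions are classical for smooth Hamiltonians; see, e.g., [2, 11]. Zeidan [19] used generalized Hessians of the Hamiltonian in sufficient optimality conditions. To our knowledge, a necessary and sufficient condition of this type for general $U$ is new.

The main result, Theorem 6.2, shows that the same conditions hold if and only if the extremal is locally optimal and all nearby problems have a Lipschitz optimal feedback. Moreover, "Lipschitz" may be replaced by "continuous". The notion of stability is modelled on Kojima's [14]. Some such notion is unavoidable: the running costs $u^4$ and $-u^4$ show that second-order data cannot decide the question for a single problem. State and endpoint constraints are not treated.

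Section 2 formulates the problem and the two conditions, and Section 3 collects the tools. Sections 4, 5 and 6 contain the three theorems.

## 2 The optimal control problem

The problem is

$$\min\Big\{J(u):=g(x(T))+\int_0^T h(t,x(t),u(t))\,dt\Big\},\tag{1}$$

$$\dot x=f(t,x,u),\quad x(0)=x_0,\qquad u\in\mathcal U:=\{u\in L^\infty: u(t)\in U\text{ a.e.}\},\tag{2}$$

where $x(t)\in\mathbb R^n$ and $U\subset\mathbb R^m$ is closed and convex. We call data $(f,g,h)$ *admissible* if they are twice differentiable in $(x,u)$, the second derivatives are continuous in $(t,x,u)$, and the functions and their first derivatives are locally Lipschitz in $(t,x,u)$. The data $d_0$ of (1)–(2) are assumed admissible.

We write $C$ for the continuous functions on $[0,T]$, $\mathbb B_a(z)$ for a closed ball, and $\rightharpoonup$ for weak convergence in $L^2$. The symbol $\langle\cdot,\cdot\rangle$ denotes the Euclidean or the $L^2$ scalar product. Constants $c$ may change from line to line.

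With $H=h+\lambda^\top f$, the optimality system is

$$\begin{aligned}&-\dot x+f(t,x,u)=0,&&x(0)-x_0=0,\\ &\dot\lambda+H_x(t,x,u,\lambda)=0,&&\lambda(T)-g_x(x(T))=0,\\ &H_u(t,x,u,\lambda)+N_U(u)\ni0,\end{aligned}\tag{3}$$

where $N_U$ is the normal cone mapping. The left-hand sides define a set-valued mapping $\mathcal F_C$ on $C^1\times C\times C^1$ with continuous residuals. They also define a mapping $\mathcal F_\infty$ on $W^{1,\infty}\times L^\infty\times W^{1,\infty}$ with residuals in $L^\infty$.

Throughout, $(\bar x,\bar u,\bar\lambda)$ is a solution of (3) with $\bar u$ continuous. Put
$$U_a(t)=U\cap\mathbb B_a(\bar u(t)),\qquad \mathcal U_a=\{u\in\mathcal U:\|u-\bar u\|_\infty\le a\}.$$
We call $\bar u$ *locally optimal* if it minimizes $J$ on some $\mathcal U_a$, $a>0$. A bar denotes evaluation along the reference solution, and $\bar H(t,u)=H(t,\bar x(t),u,\bar\lambda(t))$. Let
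$$A=\bar f_x,\quad B=\bar f_u,\quad Q=\bar H_{xx},\quad S=\bar H_{xu},\quad R=\bar H_{uu}.$$

For $w\in L^2$ solve
$$\dot y=Ay+Bw,\qquad\dot\mu=-A^\top\mu-Qy-Sw,\qquad\mu(T)=\bar g_{xx}y(T)\tag{4}$$
with $y(0)=0$, and set $Kw=S^\top y+B^\top\mu$. The operator $K$ is symmetric on $L^2$, and
$$\langle w,Kw\rangle=y(T)^\top\bar g_{xx}y(T)+\int_0^T(y^\top Qy+2y^\top Sw)\,dt.$$
Thus $\langle w,(R+K)w\rangle$ is the second variation. By the Cauchy formula,
$$\|Kw\|_\infty\le c\|w\|_1,\qquad w_k\rightharpoonup w\ \Longrightarrow\ Kw_k\to Kw\text{ in }C.\tag{5}$$

Let $\Pi$ be the metric projection onto $U$. Denote by $\mathcal D(z)$ the set of limits of Jacobians $\Pi'(z_k)$ at points of differentiability $z_k\to z$. Its elements are symmetric and satisfy $0\le D\le I$, and $\mathcal D$ has closed graph. For a symmetric matrix $D\ge0$ put
$$D^\sharp(w)=\sup_\zeta\{2\langle w,\zeta\rangle-\langle\zeta,D\zeta\rangle\}.$$
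This equals $\langle\zeta,D\zeta\rangle$ if $w=D\zeta$, and $+\infty$ if $w$ is outside the range of $D$. It is convex and lower semicontinuous in $(D,w)$. The *curvature term* of $U$ is
$$\kappa(z;w)=\min_{D\in\mathcal D(z)}D^\sharp(w)-|w|^2\in[0,+\infty].\tag{6}$$
It is lower semicontinuous in $(z,w)$ and homogeneous of degree two in $w$. We evaluate it at $\bar z(t):=\bar u(t)-\bar H_u(t)$, for which $\Pi\bar z(t)=\bar u(t)$. Our two conditions are the following.

– Legendre condition:
$$w^\top R(t)w+\kappa(\bar z(t);w)>0\quad\text{for all }t\in[0,T],\ w\ne0.\tag{7}$$

– Coercivity: for some $\rho>0$,
$$\langle w,(R+K)w\rangle+\int_0^T\kappa(\bar z(t);w(t))\,dt\ge\rho\|w\|_2^2\quad\text{for all }w\in L^2.\tag{8}$$

**Remark 2.1.** We have $\kappa\ge0$, and $\kappa=+\infty$ outside the span of $U-U$. Hence the hypotheses of [6] imply (7) and (8); see Lemma 3.5 and Theorem 4.4 there.

If $U$ is polyhedral, then $\mathcal D(\bar z(t))$ consists of the orthogonal projectors onto the spans of the faces of the critical cone. So $\kappa$ vanishes on the span of that cone and is infinite elsewhere.

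If $U$ is the unit ball and $\bar H_u(t)\ne0$, then $\kappa=|\bar H_u(t)||w|^2$ for $w\perp\bar u(t)$, and $\kappa=+\infty$ otherwise. In this case (7) holds even when $R=0$.

## 3 Preliminaries

A mapping $F$ with closed graph between Banach spaces is *metrically regular* at $\hat u$ for $0\in F(\hat u)$ if
$$\operatorname{dist}(u,F^{-1}(r))\le c\operatorname{dist}(r,F(u))\quad\text{for }(u,r)\text{ near }(\hat u,0).$$
It is *strongly metrically regular* (briefly, strongly regular) if $F^{-1}$ has a single-valued Lipschitz localization around $(0,\hat u)$. Both properties survive the addition of a function that vanishes at $\hat u$ and has a sufficiently small Lipschitz constant near $\hat u$ [9, Sections 5E–5G]. Regularity is always understood at the reference point. We use the standard measurable selection theorems [1], and degree theory and invariance of domain [5].

Define
$$L_t(u)=\bar H_u(t)+R(t)(u-\bar u(t))+N_U(u),\qquad \mathcal L(u)=\bar H_u+(R+K)(u-\bar u)+N_U(u),$$
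the second mapping acting in $C$ or in $L^\infty$.

**Lemma 3.1.** *In either setting, the following mappings are simultaneously metrically regular, and simultaneously strongly regular: the optimality mapping, $\mathcal L$, and*
$$u\mapsto H_u(\cdot,x[u],u,\lambda[u])+N_U(u),\tag{9}$$
*where $x[u]$ and $\lambda[u]$ are the state and the adjoint corresponding to $u$.*

*Proof.* The single-valued parts are continuously differentiable and may be replaced by their linearizations. The linearization of (9) is $\mathcal L$. In the linearization of (3), replace the state and the adjoint by the residuals $e$ of their equations and boundary conditions. This is an affine isomorphism of the domain. The mapping becomes $(e,u)\mapsto(e,\mathcal L(u)+Ee)$, with $E$ linear and bounded, and an isomorphism of the range removes $Ee$. □

The map $z\mapsto(\Pi z,z-\Pi z)$ is a bi-Lipschitz parametrization of the graph of $N_U$. Introduce Robinson's normal maps
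$$\varphi_t(z)=\bar H_u(t)+R(t)(\Pi z-\bar u(t))+z-\Pi z,\qquad\Phi(z)(t)=\varphi_t(z(t))+K(\Pi z-\bar u)(t).$$
Then $z\mapsto(\Pi z,\Phi(z))$ is a bi-Lipschitz parametrization of the graph of $\mathcal L$. Therefore $\Phi$ at $\bar z$ has the same regularity properties as $\mathcal L$ at $\bar u$. The same holds for $\varphi_t$ and $L_t$.

We say that *pointwise regularity* holds if every $L_t$, $t\in[0,T]$, is strongly regular. Assume this through Lemma 3.3. By the perturbation property and compactness of $[0,T]$, the constants can be chosen independent of $t$; compare [3, Theorem 3.5]. That is, there are $\bar a,b,\ell>0$ with $\ell b<\bar a$ such that
$$L_t^{-1}(p)\cap\mathbb B_{\bar a}(\bar u(t))=\{s_t(p)\}\quad\text{for }|p|\le b,$$
and $s_t$ is $\ell$-Lipschitz. Uniqueness and closedness of the graph make $s_t(p)$ continuous in $(t,p)$.

Locally $s_t=\Pi\circ\varphi_t^{-1}$, and $\varphi_t^{-1}(p)$ is an affine function of $(p,s_t(p))$. Hence $s_t$ is differentiable at $\varphi_t(z)$ exactly when $\Pi$ is differentiable at $z$. The limits of Jacobians of $s_t$ at $0$, and their convex hull, are
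$$\mathcal G_0(t)=\{D(R(t)D+I-D)^{-1}:D\in\mathcal D(\bar z(t))\},\qquad\mathcal G(t)=\operatorname{co}\mathcal G_0(t).\tag{10}$$
These matrices are symmetric, because $(RD+I-D)^\top D$ is symmetric. Their norms are at most $\ell$, and both mappings in (10) have closed graphs. A *selection* will always mean a measurable selection.

Write $s(p)(t)=s_t(p(t))$ and
$$\Psi(p)=p+K(s(p)-\bar u).$$
Near $(\bar u,0)$, the inclusion $r\in\mathcal L(u)$ means that $u=s(p)$ and $r=\Psi(p)$, where $p=r-K(u-\bar u)$. So $\Psi$ at $0$ also has the same regularity properties as $\mathcal L$.

Call $p\in L^\infty$ with $\|p\|_\infty<b$ *generic* if $G_p(t):=s_t'(p(t))$ exists for a.e. $t$. Suppose that $p$ is generic, $\varepsilon_k\downarrow0$, and $\pi_k\rightharpoonup\pi$ with $\pi_k$ bounded in $L^\infty$. Then dominated convergence gives
$$\big(s(p+\varepsilon_k\pi_k)-s(p)\big)/\varepsilon_k\rightharpoonup G_p\pi.\tag{11}$$

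The next two lemmas show that the selections of $\mathcal G$ are exactly the relevant linearizations of $s$.

**Lemma 3.2.** *Let $p_k,p_k'\to0$ and $(p_k-p_k')/\varepsilon_k\to\pi$ in $L^\infty$, where $\varepsilon_k>0$. If $w_k:=(s(p_k)-s(p_k'))/\varepsilon_k\rightharpoonup w$, then $w=G\pi$ for a selection $G$ of $\mathcal G$.*

*Proof.* The set $\mathcal G(t)$ is Clarke's Jacobian of $s_t$ at $0$. The mean value theorem and upper semicontinuity of that Jacobian [4, Section 2.6] give $\operatorname{dist}(w_k(t),\mathcal G(t)\pi(t))\to0$ a.e. The sets $\mathcal G(t)\pi(t)$ are convex and compact, so Mazur's lemma gives $w(t)\in\mathcal G(t)\pi(t)$ a.e. Filippov's selection lemma provides $G$. □

**Lemma 3.3.** *Let $0<\alpha<b$. Every selection of $\mathcal G$ is the weak limit of a sequence $G_{p_k}$, where the $p_k$ are continuous and generic and $\|p_k\|_\infty\le\alpha$.*

*Proof.* The set of pairs $(t,p)$ at which $s_t'(p)$ exists is Borel and has full measure. Let
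$$\mathcal W=\{G_p:p\in L^\infty\text{ generic},\ \|p\|_\infty\le\alpha/2\}.$$
Switching rapidly between two generic functions shows that the weak closure of $\mathcal W$ is convex.

Let $G$ be a selection of $\mathcal G$, let $Z\in L^2$ be matrix-valued, and let $\varepsilon>0$. For a.e. $t$ there is a point of differentiability $p(t)\in\mathbb B_{\alpha/2}(0)$ with
$$\langle Z(t),s_t'(p(t))\rangle>\langle Z(t),G(t)\rangle-\varepsilon.$$
By the von Neumann–Aumann theorem, $p$ can be chosen measurable. Hence no linear functional strictly separates $G$ from $\mathcal W$, and $G$ lies in the weak closure.

Now let $G_p\in\mathcal W$. By the theorems of Lusin and Tietze, $p$ agrees with a continuous $\tilde p$, $\|\tilde p\|_\infty\le\alpha/2$, on a closed set $E$ whose complement has arbitrarily small measure. By Fubini's theorem, $\tilde p(t)+\operatorname{dist}(t,E)v$ is generic for almost every small $v\in\mathbb R^m$. Its Jacobian equals $G_p$ on $E$. Since the weak topology is metrizable on bounded sets, the lemma follows. □

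The last lemma is a variant of the monodromy argument used in global inversion theorems. It does not assume that the map is a local homeomorphism.

**Lemma 3.4.** *Let $\varphi:\mathbb R^m\to\mathbb R^m$ be Lipschitz, let $\Delta$ be a nondegenerate compact interval, and let $\alpha,\theta,c>0$. Suppose that for all continuous $z:\Delta\to\mathbb B_\alpha(z_0)$ and $r:\Delta\to\mathbb B_\theta(0)$ there is a continuous $\tilde z$ with*
$$\|\tilde z-z\|_\infty\le c\|r\|_\infty,\qquad\|\varphi(\tilde z)-\varphi(z)-r\|_\infty\le\tfrac12\|r\|_\infty.\tag{12}$$
*Then $\varphi$ is a bi-Lipschitz homeomorphism between neighborhoods of $z_0$ and $\varphi(z_0)$.*

*Proof.* Apply (12) repeatedly to the residual. For paths $z$ in $\mathbb B_{\alpha/2}(z_0)$ and $\|r\|_\infty\le\min\{\theta,\alpha/(4c)\}$, we obtain a continuous $\tilde z$ with
$$\varphi(\tilde z)=\varphi(z)+r,\qquad\|\tilde z-z\|_\infty\le2c\|r\|_\infty.\tag{13}$$
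Constant $z$ and $r$ show that $\varphi$ is open at a linear rate near $z_0$. It remains to prove local injectivity.

Suppose that $\varphi(z_1)=\varphi(z_2)=p$, with $z_1\ne z_2$ close to $z_0$. By openness, every value near $p$ has two distinct preimages, near $z_1$ and $z_2$ respectively. By the area formula, almost every value has finitely many preimages in $\mathbb B_\alpha(z_0)$. So we may assume that $F=\varphi^{-1}(p)\cap\mathbb B_\alpha(z_0)$ is finite.

Let $z^0$ parametrize the segment from $z_1$ to $z_2$. Apply (13) $N$ times with $r=(p-\varphi(z^0))/N$, where $N$ is large, to obtain paths $z^1,\dots,z^N$. Their total displacement is at most $2c\operatorname{Lip}(\varphi)|z_1-z_2|$, so they remain in $\mathbb B_{\alpha/2}(z_0)$.

The function $r$ vanishes at the ends of $\Delta$, so the endpoints of all these paths belong to $F$. For large $N$ each step is shorter than the least distance between points of $F$, and therefore the endpoints do not move. Thus $z^N$ joins $z_1$ to $z_2$. But $\varphi(z^N)\equiv p$, so this continuous path lies in the finite set $F$, a contradiction. □

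## 4 Metric regularity of the optimality system

Under pointwise regularity we can formulate the following condition.

– Jacobi condition: the system (4), together with
$$w(t)\in-\mathcal G(t)\big(S(t)^\top y(t)+B(t)^\top\mu(t)\big)\quad\text{a.e.}\tag{14}$$
and $y(0)=0$, has only the zero solution.

Equivalently, $\pi+KG\pi=0$ implies $\pi=0$ for every selection $G$ of $\mathcal G$. To see this, set $\pi=-S^\top y-B^\top\mu$.

**Theorem 4.1.** *For every closed convex $U$ and every solution of (3) with continuous $\bar u$, the following are equivalent:*

*(i) $\mathcal F_C$ is metrically regular;*

*(ii) $\mathcal F_C$ is strongly regular;*

*(iii) $\mathcal F_\infty$ is strongly regular;*

*(iv) pointwise regularity and the Jacobi condition hold.*

*If $w^\top R(t)w\ge0$ for all $t$ and all $w\in U-U$, they are also equivalent to metric regularity of $\mathcal F_\infty$.*

*Proof.* **(iv) ⇒ (ii), (iii).** We claim that $\|p-p'\|_\infty\le c\|\Psi(p)-\Psi(p')\|_\infty$ near $0$. Otherwise there are $p_k,p_k'\to0$ with $\varepsilon_k:=\|p_k-p_k'\|_\infty>0$ and $\|\Psi(p_k)-\Psi(p_k')\|_\infty=o(\varepsilon_k)$. Along a subsequence, $(s(p_k)-s(p_k'))/\varepsilon_k\rightharpoonup w$. By (5), $(p_k-p_k')/\varepsilon_k$ converges in $L^\infty$ to $\pi=-Kw$, and $\|\pi\|_\infty=1$. Lemma 3.2 gives $\pi+KG\pi=0$, a contradiction.

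In both $C$ and $L^\infty$, the map $\Psi$ is a compact perturbation of the identity. Being locally injective, it is open by Schauder's invariance of domain. This proves (ii) and (iii). The implication (ii) ⇒ (i) is immediate.

**(i) ⇒ (iv).** There are $\alpha,c_0>0$ with the following property. For $z,r\in C$ with $\|z-\bar z\|_\infty\le\alpha$ and $\|r\|_\infty\le\alpha$, some $\tilde z\in C$ satisfies
$$\Phi(\tilde z)=\Phi(z)+r,\qquad\|\tilde z-z\|_\infty\le c_0\|r\|_\infty.\tag{15}$$
A perturbation $r$ with short support might change $z$ at all times. The first two steps control this effect.

*Step 1: an injective linearization.* By the theorems of Rademacher and Fubini, there is a constant $v$, $|v|\le\alpha$, such that $\Pi$ is differentiable at $z^*(t):=\bar z(t)+v$ for a.e. $t$. Put $D=\Pi'(z^*)$, $M=RD+I-D$ and $\mathcal A=M+KD$.

Apply (15) at $z^*$ with the perturbation $\varepsilon r$, and let $\varepsilon\downarrow0$, arguing as in (11). We find $\zeta$ with
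$$\mathcal A\zeta=r,\qquad\|\zeta\|_\infty\le c_0\|r\|_\infty.$$
Bounded a.e. approximation and weak limits extend this to all $r\in L^\infty$.

Fix $e\in\mathbb R^m$ and functions $\chi_j$ with values $\pm1$ such that $\chi_j\rightharpoonup0$. Solve $\mathcal A\zeta_j=\chi_je$ with the above bound. Along a subsequence $KD\zeta_j$ converges uniformly, so
$$M(\chi_j\zeta_j)=e-\chi_jKD\zeta_j\rightharpoonup e.$$
Thus $M\zeta=e$ has a bounded solution for each $e$, and $M^{-1}\in L^\infty$. The surjective operator $\mathcal A=M(I+M^{-1}KD)$ is therefore injective on $L^\infty$, by the Fredholm alternative.

*Step 2: localization in time.* Fix $t_0$ and put $\Delta_\theta=[t_0-\theta,t_0+\theta]\cap[0,T]$. We claim that for small $\theta$ the following holds. Whenever (15) is satisfied with $\|r\|_\infty\le\theta$, and with $z=z^*$ and $r=0$ outside $\Delta_\theta$, we have
$$\|K(\Pi\tilde z-\Pi z)\|_\infty\le\tfrac14\|r\|_\infty.\tag{16}$$

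Suppose this fails for $\theta_k\to0$, and put $\varepsilon_k=\|r_k\|_\infty>0$. Along a subsequence,
$$\zeta_k:=(\tilde z_k-z_k)/\varepsilon_k\rightharpoonup\zeta,\qquad w_k:=(\Pi\tilde z_k-\Pi z_k)/\varepsilon_k\rightharpoonup D\zeta.$$
The equation $(R-I+K)w_k+\zeta_k=r_k/\varepsilon_k\rightharpoonup0$ gives $\mathcal A\zeta=0$. Hence $\zeta=0$ and $Kw_k\to0$ uniformly, a contradiction.

Decrease $\theta\le\alpha$ so that $|R(t)-R(t_0)|\le1/(4c_0)$ and $|\bar z(t)-\bar z(t_0)|\le\alpha/2$ on $\Delta_\theta$. Every continuous path $z:\Delta_{\theta/2}\to\mathbb B_{\alpha/2}(\bar z(t_0))$ extends to a continuous function that is within $\alpha$ of $\bar z$ and equals $z^*$ outside $\Delta_\theta$. Every continuous $r$ on $\Delta_{\theta/2}$ extends, with the same norm, to a continuous function vanishing outside $\Delta_\theta$. Then (15) and (16) give (12) for $\varphi=\varphi_{t_0}$. Lemma 3.4 yields pointwise regularity.

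*Step 3: the Jacobi condition.* Now $\Psi$ is defined and is metrically regular in $C$. Let $r\in C$, and let $p$ be small, continuous and generic. By (11) there is $\pi$ with $\pi+KG_p\pi=r$ and $\|\pi\|_\infty\le c\|r\|_\infty$.

Given a selection $G$ of $\mathcal G$, take $G_{p_k}\rightharpoonup G$ from Lemma 3.3. By (5), the corresponding functions $\pi_k=r-KG_{p_k}\pi_k$ have a uniformly convergent subsequence. Its limit solves $\pi+KG\pi=r$. Thus $I+KG$ is surjective on $C$, and hence injective. Every solution of $\pi+KG\pi=0$ is continuous, so (iv) follows.

**The statements in $L^\infty$.** It suffices to derive pointwise regularity. Indeed, $\Psi$ is then metrically regular in $L^\infty$. Since $\Psi(p)\in C$ implies $p\in C$, it is also metrically regular in $C$, which is (i).

Under (iii) we have $\|z-z'\|_\infty\le c\|\Phi(z)-\Phi(z')\|_\infty$ near $\bar z$. Let $z,z'$ equal constants $z_1,z_2$ on $\Delta_\theta$ and equal $\bar z$ elsewhere. As $\theta\to0$, (5) gives $|z_1-z_2|\le c|\varphi_{t_0}(z_1)-\varphi_{t_0}(z_2)|$. Invariance of domain then gives pointwise regularity.

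Finally, suppose that $\mathcal F_\infty$ is metrically regular. Steps 1 and 2, with $\tilde z\in L^\infty$ and constant paths, and the iteration leading to (13) show that $L_{t_0}$ is metrically regular. Under the sign condition on $R$, this mapping is monotone. A metrically regular monotone mapping is strongly regular [9, Section 3G]. □

The following example adapts an idea from [13]: a Lipschitz gradient can be a branched covering.

**Example 4.2.** In polar coordinates on $\mathbb R^2$ let $\psi(v)=|v|^2\cos3\vartheta$. Away from $0$ its Hessian has the eigenvalues
$$\tfrac12\Big(-5\cos3\vartheta\pm\sqrt{36+45\cos^23\vartheta}\Big),$$
one in $[-7,-2]$ and one in $[2,7]$. The gradient is Lipschitz and positively homogeneous, and it covers the punctured plane twice. Segments lift with bounded speed, so $\nabla\psi$ is metrically regular at $0$.

The function $k(v)=4|v|^2+\psi(v)$ is convex. Take
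$$U=\{(v,u_3):u_3\ge k(v)\},\qquad h=u_3-4|v|^2,\qquad f=0,\quad g=0,\quad\bar u=0.$$
For small $r=(r',r_3)$, the inclusion $r\in L_t(u)$ reads
$$u_3=k(v),\qquad r'=\nabla\psi(v)-r_3\nabla k(v).$$
So $L_t$ is metrically regular but not strongly regular. By measurable selection the same is true of $\mathcal F_\infty$. Thus the equivalence fails in finite dimensions, and the last assertion of Theorem 4.1 fails without the condition on $R$.

## 5 Coercivity and Riccati equations

Let
$$q_t(u)=\langle\bar H_u(t),u-\bar u(t)\rangle+\tfrac12\langle u-\bar u(t),R(t)(u-\bar u(t))\rangle.$$
The next lemma belongs to the theory of tilt stability [10, 12, 18]. We include a proof of the form we need.

**Lemma 5.1.** *The Legendre condition holds if and only if pointwise regularity holds and all matrices in $\mathcal G(t)$, $t\in[0,T]$, are positive semidefinite. In this case*
$$w^\top R(t)w+\kappa(\bar z(t);w)=\min_{G\in\mathcal G_0(t)}G^\sharp(w)\ge|w|^2/\ell.\tag{17}$$
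*Moreover, for each $t$ there is $\sigma>0$ such that*
$$q_t(u')\ge q_t(u)+\langle p,u'-u\rangle+\sigma|u'-u|^2\tag{18}$$
*whenever $u,u'\in U$ are near $\bar u(t)$ and $p\in L_t(u)$ is near $0$.*

*Proof.* Assume pointwise regularity. Let $w=D\zeta$ and $p=(RD+I-D)\zeta$, and let $G$ correspond to $D$ in (10). Then $w=Gp$ and
$$\langle p,Gp\rangle=w^\top Rw+D^\sharp(w)-|w|^2.$$
If all $G$ are positive semidefinite, this proves (17), and hence (7).

Conversely, assume (7) and fix $t$. By lower semicontinuity and homogeneity, $w^\top Rw+\kappa(z;w)\ge2\sigma|w|^2$ for some $\sigma>0$, all $w$, and all $z$ near $\bar z(t)$. Take $\gamma>|R|+2\sigma$. The graph of $N_U$ has the two bi-Lipschitz coordinates $z=u+v$ and $\omega=u+v/\gamma$.

Consider a segment $\omega_0+\theta\,\Delta\omega$, $0\le\theta\le1$, near the reference point. For almost every such segment, $\Pi$ is differentiable at $z(\theta)$ for a.e. $\theta$. With $w=du/d\theta$ we then have $w^\top Rw+\langle w,dv/d\theta\rangle\ge2\sigma|w|^2$, that is,
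$$\gamma\langle w,\Delta\omega\rangle\ge\langle w,((\gamma+2\sigma)I-R)w\rangle.$$
Integration and Jensen's inequality give
$$\langle\Delta u,R\Delta u+\Delta v\rangle\ge2\sigma|\Delta u|^2.\tag{19}$$
By continuity, (19) holds for all nearby pairs of points of the graph. Hence $|\Delta z|\le c|\Delta\varphi_t|$, and invariance of domain gives strong regularity of $L_t$. By (19), $s_t$ is monotone near $0$, so the matrices in $\mathcal G(t)$ are positive semidefinite.

To prove (18), put $q^-=q_t-\sigma|\cdot-\bar u(t)|^2$ and
$$E(\omega)=\min_{u\in U}\{q^-(u)+\tfrac\gamma2|u-\omega|^2\}.$$
The minimizer $u$ is unique and continuous in $\omega$, and $\nabla E(\omega)=\gamma(\omega-u)\in\nabla q^-(u)+N_U(u)$. By (19), $\nabla E$ is monotone near $\bar u(t)$, so $E$ is convex there. With $p^-=p-2\sigma(u-\bar u(t))$ we obtain
$$q^-(u')+\frac{|p^-|^2}{2\gamma}\ge E\Big(u'+\frac{p^-}{\gamma}\Big)\ge E\Big(u+\frac{p^-}{\gamma}\Big)+\langle p^-,u'-u\rangle.$$
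Since $E(u+p^-/\gamma)=q^-(u)+|p^-|^2/(2\gamma)$, this is (18). □

**Theorem 5.2.** *For a solution of (3) with continuous $\bar u$, the following are equivalent:*

*(i) $\bar u$ is locally optimal and $\mathcal F_C$ is metrically regular;*

*(ii) the Legendre condition holds, and for every selection $G$ of $\mathcal G$ the equation*
$$-\dot P=A^\top P+PA+Q-(PB+S)G(PB+S)^\top,\qquad P(T)=\bar g_{xx},\tag{20}$$
*has a solution on $[0,T]$;*

*(iii) the Legendre condition (7) and the coercivity condition (8) hold.*

*Proof.* We start with two observations about a bounded measurable symmetric $G\ge0$ and the form
$$\Theta_G(\omega)=\|\omega\|_2^2+\langle G^{1/2}\omega,KG^{1/2}\omega\rangle.$$

The first is classical: (20) is solvable on $[0,T]$ if and only if $\Theta_G(\omega)>0$ for all $\omega\ne0$. If $P$ exists, completing the square gives
$$\Theta_G(\omega)=\|\omega+G^{1/2}(PB+S)^\top y\|_2^2,$$
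which vanishes only for $\omega=0$. If $P$ does not exist, then (4) with $w=-G(S^\top y+B^\top\mu)$ has a solution with $y(T)\ne0$ and $y(\tau)=0$ for some $\tau\in[0,T)$. Take $\omega=-G^{1/2}(S^\top y+B^\top\mu)$ on $[\tau,T]$, and $\omega=0$ before $\tau$. Then $\omega\neq0$, and integrating the derivative of $\mu^\top y$ gives $\Theta_G(\omega)=0$.

For the second observation, suppose that $\rho\ge0$ and
$$\langle\pi,G\pi\rangle+\langle G\pi,KG\pi\rangle\ge\rho\|G\pi\|_2^2\quad\text{for all }\pi\in L^\infty.\tag{21}$$
Splitting $\omega$ along the kernel and the closure of the range of $G^{1/2}$ gives $\Theta_G(\omega)\ge\rho\|G^{1/2}\omega\|_2^2$. If $\rho>0$, it follows that $\Theta_G$ is positive definite. By (5), inequality (21) is preserved under weak limits of uniformly bounded $G$.

**(iii) ⇒ (ii).** By (17) and (8), inequality (21) holds for selections of $\mathcal G_0$. These are weakly dense among the selections of $\mathcal G$, by Lyapunov's convexity theorem. The two observations give (ii).

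**(ii) ⇒ (iii).** Suppose (8) fails. By (17) there are $w_k$ with $\|w_k\|_2=1$, and selections $G_k$ of $\mathcal G_0$, such that
$$\limsup_k\Big(\int_0^TG_k^\sharp(w_k)\,dt+\langle w_k,Kw_k\rangle\Big)\le0.$$
Pass to weak limits $w$ and $G$; then $G$ is a selection of $\mathcal G$. The integrals are at least $1/\ell$, so $\langle w,Kw\rangle<0$ and $w\ne0$. Joint convexity and lower semicontinuity give $\int G^\sharp(w)\,dt+\langle w,Kw\rangle\le0$. Hence $w=G^{1/2}\omega$ with $\omega\ne0$ and $\Theta_G(\omega)\le0$, contrary to (ii).

**(ii) ⇒ (i).** Every solution of (4), (14) satisfies $\mu=Py$, where $P$ solves (20) for the corresponding selection. So $y$ solves a homogeneous linear equation, and the Jacobi condition holds. Theorem 4.1 gives metric regularity. Local optimality is established in the first part of the proof of Theorem 6.2, which uses only (ii).

**(i) ⇒ (ii).** The task is to transfer optimality from $\bar u$ to perturbed stationary points. By Theorem 4.1, $\mathcal L$ is strongly regular in $L^\infty$ and pointwise regularity holds. Fix $\varepsilon>0$ so small that this remains true with $R+\varepsilon I$ and with $R+2\varepsilon I$ in place of $R$. Denote the solution maps for $R+\varepsilon I$ by $s^\varepsilon_t$, and mark the objects corresponding to $R+2\varepsilon I$ by a tilde. Write $w=u-\bar u$.

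Local optimality and the second-order expansion of $J$ give $a>0$ such that
$$\int_0^Tq_t(u(t))\,dt+\tfrac12\langle w,Kw\rangle\ge-\tfrac\varepsilon4\|w\|_2^2\quad\text{on }\mathcal U_a.\tag{22}$$
Needle variations and (5) yield $q_t(u)\ge-\frac\varepsilon4|w|^2$ on $U_a(t)$ for every $t$. Hence every minimizer of $q_t+\frac\varepsilon2|w|^2-\langle p,w\rangle$ on $U_a(t)$ satisfies $|w|\le4|p|/\varepsilon$. For small $p$ it therefore equals $s_t^\varepsilon(p)$. Since $\tilde s_t(p)=s_t^\varepsilon\big(p-\varepsilon(\tilde s_t(p)-\bar u(t))\big)$, we obtain
$$\tilde q_t(u)\ge\tilde q_t(\tilde s_t(p))+\langle p,u-\tilde s_t(p)\rangle+\tfrac\varepsilon2|u-\tilde s_t(p)|^2\tag{23}$$
for $u\in U_a(t)$ and small $p$, uniformly in $t$.

For small $r\in L^\infty$, take a minimizing sequence $u_k\in\mathcal U_a$, with nonpositive values, for
$$\int_0^T\tilde q_t(u(t))\,dt+\tfrac12\langle w,Kw\rangle-\langle r,w\rangle.\tag{24}$$
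By (22), $\|w_k\|_2\le2\|r\|_2/\varepsilon$. Thus $p_k:=r-Kw_k$ is small in $L^\infty$. Replace $u_k$ by $\tilde s(p_k)$ on an interval $\Delta$. By (23) and (5), this lowers (24) by at least
$$\big(\tfrac\varepsilon2-c|\Delta|\big)\int_\Delta|u_k-\tilde s(p_k)|^2\,dt.$$
A fixed partition into short intervals now shows that $\|u_k-\tilde s(p_k)\|_2\to0$. Along a subsequence $p_k\to p$ in $L^\infty$. Then $\tilde s(p)$ minimizes (24), and $\tilde\Psi(p)=r$.

The map $\tilde\Psi$ is locally injective. Consequently, for *every* small $p$, the control $\tilde s(p)$ minimizes (24) with $r=\tilde\Psi(p)$. Adding two such minimality inequalities gives
$$\langle\tilde\Psi(p)-\tilde\Psi(p'),\tilde s(p)-\tilde s(p')\rangle\ge0.$$
Differentiate at generic $p$ and apply Lemma 3.3. This proves (21) with $\rho=0$ for all selections of $\tilde{\mathcal G}$. By (23), $\tilde s_t$ is monotone, so $\tilde{\mathcal G}(t)$ consists of positive semidefinite matrices for every $t$.

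We have $\tilde{\mathcal G}_0(t)=\{G(I+2\varepsilon G)^{-1}:G\in\mathcal G_0(t)\}$. Hence $\tilde{\mathcal G}(t)\to\mathcal G(t)$ in the Hausdorff distance as $\varepsilon\to0$, uniformly in $t$, and both conclusions pass to $\mathcal G$. Lemma 5.1 gives the Legendre condition, and $\Theta_G\ge0$ for every selection $G$.

Finally, if $\Theta_G(\omega)=0$, then $\omega+G^{1/2}KG^{1/2}\omega=0$. The function $\pi=-KG^{1/2}\omega$ satisfies $\omega=G^{1/2}\pi$ and $\pi+KG\pi=0$. The Jacobi condition gives $\omega=0$, so (20) is solvable. □

**Remark 5.3.** If every $\mathcal G(t)$ has a largest element, as it does for polyhedral $U$ under (7), it suffices to solve (20) for that selection. This is because $G^\sharp$ decreases as $G$ increases. Example 6.4 shows that a largest element need not exist.

## 6 Lipschitz continuous optimal feedback control

For admissible data $d$, let $\|d-d_0\|$ be the supremum of the differences between the corresponding functions and their derivatives in $(x,u)$ up to order two. The supremum is taken over $t\in[0,T]$, $|x-\bar x(t)|\le1$ and $|u-\bar u(t)|\le1$, with $t=T$ for $g$. Let $J_d(\tau,\xi;u)$ be the cost on $[\tau,T]$ with $x(\tau)=\xi$, and let
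$$\Gamma_e=\{(t,x):t\in[0,T],\ |x-\bar x(t)|\le e\}.$$
Fix $a_0\in(0,1)$ such that, for $\|d-d_0\|\le a_0$, all trajectories that start in $\Gamma_{a_0}$ and use controls from $\mathcal U_{a_0}$ remain in $\Gamma_{1/2}$.

**Definition 6.1.** A continuous function $u^*:[0,T]\times\mathbb R^n\to U$ is an *$(a,e)$-optimal feedback* for $d$ if, for every $(\tau,\xi)\in\Gamma_e$:

(i) the closed-loop equation with $x(\tau)=\xi$ has a unique solution on $[\tau,T]$;

(ii) the resulting control belongs to $\mathcal U_a$ and minimizes $J_d(\tau,\xi;\cdot)$ there, all controls being restricted to $[\tau,T]$.

The minimal value is denoted by $V_d(\tau,\xi)$. Problem (1)–(2) has a *structurally stable continuous optimal feedback* around $(\bar x,\bar u)$ if there are $a,e,\delta\in(0,a_0]$ such that $\bar u$ minimizes $J$ on $\mathcal U_a$ and every admissible $d$ with $\|d-d_0\|\le\delta$ has an $(a,e)$-optimal feedback $u_d^*$. If each $u_d^*$ can be chosen Lipschitz, we speak of a *structurally stable Lipschitz optimal feedback*.

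The definition requires no common modulus of continuity and no continuous dependence on $d$.

**Theorem 6.2.** *For every closed convex $U$ and every solution of (3) with continuous $\bar u$, the following are equivalent:*

*(a) there is a structurally stable continuous optimal feedback around $(\bar x,\bar u)$;*

*(b) there is a structurally stable Lipschitz optimal feedback around $(\bar x,\bar u)$;*

*(c) the equivalent conditions of Theorem 5.2 hold.*

*In this case $a,e,\delta$ and the feedbacks can be chosen so that the $u_d^*$ have a common Lipschitz constant in $x$, $u^*_{d_0}(t,\bar x(t))=\bar u(t)$, and each $V_d$ has a Lipschitz gradient with respect to $(\tau,\xi)$ on $\Gamma_e$.*

For sufficiency we construct a field of extremals. For necessity we show that every nearby extremal of every nearby problem is optimal. Subtracting a small quadratic term from the cost then gives uniform quadratic growth. Both parts use the following lemma.

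**Lemma 6.3.** *Under pointwise regularity there are $a_1,b_1,\ell_1>0$ with the following property. If $\|d-d_0\|$, $|x-\bar x(t)|$, $|\lambda-\bar\lambda(t)|$ and $|r|$ are at most $b_1$, then*
$$r\in H^d_u(t,x,u,\lambda)+N_U(u)$$
*has exactly one solution $\hat u_d(t,x,\lambda,r)$ in $\mathbb B_{a_1}(\bar u(t))$. It is $\ell_1$-Lipschitz in $(x,\lambda,r)$ and locally Lipschitz in all variables, and*
$$|\hat u_d(t,\bar x(t),\bar\lambda(t),0)-\bar u(t)|\le\ell_1\|d-d_0\|.$$

*Proof.* The inclusion is the fixed point equation
$$u=s_t\big(r+\bar H_u(t)+R(t)(u-\bar u(t))-H^d_u(t,x,u,\lambda)\big).\tag{25}$$
Choose $a_1$ small and then $b_1$ much smaller. The right-hand side is a contraction of $\mathbb B_{a_1}(\bar u(t))$ with constant $1/2$, and its fixed point lies in $\mathbb B_{a_1/2}(\bar u(t))$. The stated estimates follow. A solution at a time $t'$ near $t$ solves the inclusion at $t$ with $r$ changed by $O(|t-t'|)$. After decreasing $b_1$, this gives Lipschitz dependence on $t$, with a constant depending on $d$. □

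We omit the argument $r=0$. For $\eta$ near $\bar x(T)$ and $d$ near $d_0$, the *extremal of $d$ with endpoint $\eta$* is the solution of the Lipschitz system
$$\dot x=f^d(t,x,u),\qquad\dot\lambda=-H^d_x(t,x,u,\lambda),\qquad u=\hat u_d(t,x,\lambda),\tag{26}$$
with $x(T)=\eta$ and $\lambda(T)=g^d_x(\eta)$. It exists on $[0,T]$ and is Lipschitz in $\eta$, uniformly in $d$. It tends uniformly to the reference solution as $(\eta,d)\to(\bar x(T),d_0)$. Denote its state by $X_d(t,\eta)$.

*Proof of Theorem 6.2.* **(c) ⇒ (b).** Assume condition (ii) of Theorem 5.2. We claim that there are $\beta,c_1>0$ such that
$$|X_d(t,\eta)-X_d(t,\eta')|\ge c_1|\eta-\eta'|\tag{27}$$
for all $t$, all $\eta,\eta'\in\mathbb B_\beta(\bar x(T))$ and all $d$ near $d_0$.

If not, take $d_k\to d_0$, distinct $\eta_k,\eta_k'\to\bar x(T)$, and $t_k\to\tau$ along which the ratio of the two distances tends to zero. Divide the differences of the two extremals by $|\eta_k-\eta_k'|$. Along a subsequence, the state and adjoint quotients converge uniformly to $y$ and $\mu$, and the control quotients converge weakly to $w$. The limits satisfy (4), with $|y(T)|=1$ and $y(\tau)=0$.

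The quotients of the arguments of $s_t$ in (25) converge uniformly to $-S^\top y-B^\top\mu$. Lemma 3.2 gives $w=-G(S^\top y+B^\top\mu)$ for a selection $G$. Then $\mu=Py$ with $P$ from (20), so $y$ solves a homogeneous linear equation and cannot vanish at $\tau$. This proves (27).

By (27) and invariance of domain, for $d$ near $d_0$ exactly one of these extremals passes through each point of $\Gamma_{e_1}$, where $e_1=c_1\beta/2$. Let $\Lambda(t,x)$ be its adjoint at time $t$, and let $W(t,x)$ be its cost on $[t,T]$. By (27), $\Lambda$ is Lipschitz in $x$. It is also Lipschitz in $t$, since states and adjoints have bounded velocities. Both constants are independent of $d$. Set
$$u_d^*(t,x)=\hat u_d(t,x,\Lambda(t,x)),$$
and extend this function outside $\Gamma_{e_1}$ by projecting $x$ onto $\mathbb B_{e_1}(\bar x(t))$. It has the required Lipschitz properties.

Next we differentiate $W$. For two extremals, with differences denoted by $\Delta$, integration by parts gives
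$$W(t,x'(t))-W(t,x(t))-\langle\lambda(t),\Delta x(t)\rangle=\int_t^T\langle H^d_u,\Delta u\rangle\,ds+O(|\Delta\eta|^2),$$
where $H_u^d$ is evaluated along the unprimed extremal. The two variational inequalities imply
$$0\le\langle H^d_u,\Delta u\rangle\le-\langle\Delta H^d_u,\Delta u\rangle=O(|\Delta\eta|^2).$$
Hence $W_x=\Lambda$, by (27). Differentiation along extremals gives $W_t=-H^d(t,x,u_d^*,\Lambda)$. So $W$ has a Lipschitz gradient.

It remains to verify optimality. Fix $t_0$. For $(t,x,\lambda,d)$ near $(t_0,\bar x(t_0),\bar\lambda(t_0),d_0)$, the function $H^d(t,x,\cdot,\lambda)-q_{t_0}$ has small gradient and small Hessian near $\bar u(t_0)$. By (18), the stationary point $\hat u_d$ therefore minimizes $H^d$ on a fixed neighborhood of $\bar u(t_0)$ in $U$. By compactness, and with $\beta$ chosen small enough, there is $a_2>0$ such that
$$H^d(t,x,u,\Lambda)\ge H^d(t,x,u_d^*,\Lambda)\quad\text{for }(t,x)\in\Gamma_{e_1},\ u\in U_{a_2}(t),$$
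for all $d$ near $d_0$.

Choose a small $a\le\min\{a_0,a_2\}$, and then small $e$ and $\delta$. Trajectories from $\Gamma_e$ with controls in $\mathcal U_a$ then stay inside $\Gamma_{e_1}$, and extremals through $\Gamma_e$ have controls in $\mathcal U_a$. For $(\tau,\xi)\in\Gamma_e$ and $u\in\mathcal U_a$,
$$J_d(\tau,\xi;u)-W(\tau,\xi)=\int_\tau^T\big[H^d(t,x,u,\Lambda)-H^d(t,x,u_d^*,\Lambda)\big]\,dt\ge0,$$
with equality for the closed-loop control. For $d=d_0$, the reference solution is one of the extremals. This proves local optimality of $\bar u$, statement (b), and the last assertion of the theorem.

**(b) ⇒ (a)** is immediate.

**(a) ⇒ (c).** Since $\bar u$ is locally optimal, by Lemma 3.1 it suffices to prove that (9) is strongly regular in $C$.

*Step 1: the adjoints.* Let $\Lambda_d(\tau,\xi)$ be the adjoint at time $\tau$ of the closed-loop process starting from $(\tau,\xi)\in\Gamma_e$. Uniqueness of closed-loop solutions implies their continuous dependence on $(\tau,\xi)$, so $\Lambda_d$ is continuous. The functions $J_d(\tau,\cdot;u)$, $u\in\mathcal U_a$, have uniformly bounded Hessians, and their gradients are the adjoints. Hence
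$$V_d(\tau,\xi')-V_d(\tau,\xi)\le\langle\Lambda_d(\tau,\xi),\xi'-\xi\rangle+c|\xi'-\xi|^2.$$
Add the same inequality for $d_0$, with $\xi$ and $\xi'$ interchanged:
$$\langle\Lambda_{d_0}(\tau,\xi')-\Lambda_d(\tau,\xi),\xi'-\xi\rangle\le2c|\xi'-\xi|^2+2\sup_{\Gamma_e}|V_d-V_{d_0}|.$$
Since $\Lambda_{d_0}$ is uniformly continuous, we conclude that for any data with $\|d_k-d_0\|\le\delta$,
$$\sup_{\Gamma_e}|V_{d_k}-V_{d_0}|\to0\quad\Longrightarrow\quad\sup_{\Gamma_{e/2}}|\Lambda_{d_k}-\Lambda_{d_0}|\to0.\tag{28}$$
The same argument, applied to the optimal control $\bar u|_{[\tau,T]}$, shows that $\Lambda_{d_0}(\tau,\bar x(\tau))=\bar\lambda(\tau)$.

By needle variations, $u_d^*(t,x)$ minimizes $H^d(t,x,\cdot,\Lambda_d(t,x))$ on $U_a(t)$ for $(t,x)\in\Gamma_e$, $t<T$. Likewise $\bar u(t)$ minimizes $\bar H(t,\cdot)$ on $U_a(t)$, and by continuity this includes $t=T$.

*Step 2: uniqueness of the Hamiltonian minimizer.* Fix $t_0\in[0,T]$. Let $\psi(u)$ be a polynomial whose addition to $h$ changes the data by at most $\delta/2$. We claim that $\bar H(t_0,\cdot)+\psi$ has a unique minimizer on $U_a(t_0)$.

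Suppose that $u_1\ne u_2$ are minimizers. After adding a small positive multiple of $|u-u_1|^2|u-u_2|^2$ to $\psi$, they are the only ones. Let $O_i$ be the open ball with center $u_i$ and radius $|u_1-u_2|/3$. Let $v$ be a small positive multiple of $u_2-u_1$. For $\nu\in[-1,1]$, all minimizers of
$$\bar H(t_0,u)+\psi(u)-\nu\langle v,u\rangle\tag{29}$$
on $U_a(t_0)$ lie in $O_1\cup O_2$. They lie in $O_1$ for $\nu=-1$ and in $O_2$ for $\nu=1$. These three properties persist under uniformly small changes of the function and small changes of $t_0$ in $U_a(t_0)$.

Take compact intervals $\Delta_k\subset[0,T)$ shrinking to $t_0$. Define $d_k$ by adding to $h$ the term
$$\chi_k(t)\big(\psi(u)-\nu_k(t)\langle v,u\rangle\big).$$
Here $\chi_k$ is Lipschitz with values in $[0,1]$, equals $1$ on $\Delta_k$, and has support shrinking to $t_0$. The function $\nu_k$ is Lipschitz with values in $[-1,1]$, and runs from $-1$ to $1$ on $\Delta_k$.

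These data are admissible, $\|d_k-d_0\|\le\delta$, and $V_{d_k}\to V_{d_0}$ uniformly. By (28), for large $k$ and $t\in\Delta_k$, the function minimized by $u_{d_k}^*(t,\bar x(t))$ is uniformly close to (29) with $\nu=\nu_k(t)$. Thus $t\mapsto u_{d_k}^*(t,\bar x(t))$ is a continuous path in $O_1\cup O_2$ from $O_1$ to $O_2$. This is impossible.

*Step 3: pointwise regularity.* For small $(\varepsilon,p)\in\mathbb R\times\mathbb R^m$, let $u(\varepsilon,p)$ be the minimizer from Step 2 for
$$\psi=-\tfrac\varepsilon2|u-\bar u(t_0)|^2-\langle p,u\rangle.$$
It is continuous, and $u(0,0)=\bar u(t_0)$. The ball constraint is therefore inactive, and
$$v:=p+\varepsilon(u-\bar u(t_0))-\bar H_u(t_0,u)\in N_U(u).$$
The map $(\varepsilon,p)\mapsto(\varepsilon,u+v)$ is continuous. It is injective, since $u+v$ determines $u$ and $v$. By invariance of domain, its image contains a neighborhood of $(0,\bar z(t_0))$.

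Fix a small $\varepsilon>0$. Every pair $(u,v)$ in the graph of $N_U$ near the reference pair then arises from a minimizer for this $\varepsilon$. With $r=\bar H_u(t_0,u)+v$, minimality reads
$$\bar H(t_0,u')\ge\bar H(t_0,u)+\langle r,u'-u\rangle+\tfrac\varepsilon2|u'-u|^2,\qquad u'\in U_a(t_0).$$
Hence the graph of $\bar H_u(t_0,\cdot)+N_U$ is strongly monotone near $(\bar u(t_0),0)$. For small $r$, a solution is supplied by $u(0,r)$. This mapping is thus strongly regular, and so is its linearization $L_{t_0}$. Lemma 6.3 is now available.

*Step 4: all nearby extremals are optimal.* By Step 2, $\bar u(t)$ is the only minimizer of $\bar H(t,\cdot)$ on $U_a(t)$ for every $t$. Compactness and (28) give
$$u_d^*(t,x)=\hat u_d(t,x,\Lambda_d(t,x))$$
in a fixed thin tube, for all $d$ near $d_0$. While it stays in this tube, the closed-loop process from $(0,\xi)$ solves (26) with initial value $(\xi,\Lambda_d(0,\xi))$. By Gronwall's inequality it stays there up to time $T$, provided that $\xi$ lies in a fixed small closed ball around $x_0$ and $d$ is near $d_0$.

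On this ball the map $E_d:\xi\mapsto x(T)$ is continuous. It is injective, by backward uniqueness for (26). By (28), $E_d\to E_{d_0}$ uniformly as $d\to d_0$. The injective map $E_{d_0}$ has degree $\pm1$ at $E_{d_0}(x_0)=\bar x(T)$. So the images of $E_d$ contain a fixed ball $\mathbb B_\beta(\bar x(T))$ whenever $\|d-d_0\|\le\delta'$, for some $\delta'>0$. For these $d$, every extremal with endpoint in $\mathbb B_\beta(\bar x(T))$ is optimal in $\mathcal U_a$ for its own initial state.

*Step 5: strong regularity.* Let $r$ be Lipschitz and small in $C$. Let $(x,u,\lambda)$ be an extremal, close to the reference one, for the running cost $h-\langle r(t),u\rangle$. Denote the corresponding functional by $J_r$. The control $u$ is Lipschitz, by Lemma 6.3.

Subtract $\frac\varepsilon2|\cdot-u(t)|^2$ from this running cost, with a small $\varepsilon>0$ independent of $r$ and $u$. The new data are admissible and within $\delta'$ of $d_0$, and $(x,u,\lambda)$ is still an extremal. Step 4 gives
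$$J_r(0,x(0);u')\ge J_r(0,x(0);u)+\tfrac\varepsilon2\|u'-u\|_2^2,\qquad u'\in\mathcal U_a.\tag{30}$$
This extends to continuous $r$: approximate $r$ uniformly by Lipschitz functions, keeping the endpoint $x(T)$ fixed.

Now let $(u,r)$ and $(u',r')$ be points of the graph of (9) near $(\bar u,0)$. Adding the two inequalities (30) gives
$$\varepsilon\|u-u'\|_2^2\le\langle r-r',u-u'\rangle.$$
Consequently the states and adjoints differ by at most $c\|r-r'\|_\infty$. Since $u=\hat u_{d_0}(t,x,\lambda,r)$, Lemma 6.3 yields
$$\|u-u'\|_\infty\le c\|r-r'\|_\infty.$$
For small Lipschitz $r$, a solution near $\bar u$ is the closed-loop control from $(0,x_0)$ in Step 4. The last estimate extends existence to continuous $r$. Thus (9) is strongly regular in $C$, and the proof is complete. □

We close with a problem in which $R=0$, so that [6] does not apply, and in which time-dependent selections are needed although $\mathcal G$ is constant.

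**Example 6.4.** Take $U$ and $k$ from Example 4.2, and let $n=1$. For a Lipschitz function $\beta:[0,T]\to\mathbb R^2$ and $\gamma>0$, consider
$$\min\Big\{\int_0^Tu_3\,dt-\frac\gamma2x(T)^2\Big\},\qquad\dot x=\langle\beta(t),v\rangle,\quad x(0)=0,\quad(v,u_3)\in U,$$
at $\bar u=0$. The set $\mathcal G_0$ consists of the inverse Hessians of $k$, bordered by zeros, so the Legendre condition holds. Equation (20) becomes $\dot P=P^2\beta^\top G\beta$ with $P(T)=-\gamma$. By Theorem 6.2, a structurally stable Lipschitz optimal feedback exists if and only if
$$\gamma\int_0^T\max_{G\in\mathcal G}\beta(t)^\top G\beta(t)\,dt<1.$$

Every $G\in\mathcal G$ satisfies $G\le I$ and $\operatorname{tr}G\le11/10$. The eigenvalue $1$ is attained, by different matrices, in the directions perpendicular to the rays $\vartheta=0$ and $\vartheta=2\pi/3$. Let $\beta$ point in the first direction on $[0,T/2)$ and in the second on $(T/2,T]$, vanishing only at $T/2$. The criterion is then $\gamma\|\beta\|_2^2<1$, and it fails for $\gamma=\|\beta\|_2^{-2}$. Yet for this $\gamma$, equation (20) is solvable for every constant selection, because no $G\in\mathcal G$ has the eigenvalue $1$ in both directions.
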